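# MINIMAX SPARSE AND LOW-RANK MATRIX QUANTILE ESTIMATION UNDER TWO MOMENTS, WITH APPLICATION TO QUADRATIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider quantile regression with a $d_1\times d_2$ coefficient matrix of rank $r$ that has $s$ nonzero entries. For sub-Gaussian covariates, Lu, Zhu and Lian (2023) showed that combining the nuclear norm with the $\ell_1$ norm gives the better of the two single-penalty rates. We improve the rate and remove the sub-Gaussian assumption. An estimator computed from a short sequence of convex programs attains the rate $\sqrt{s\log\{1+r(d_1+d_2)/s\}/n}$, which is minimax optimal even for Gaussian data. The covariate needs only a bounded second-moment matrix, its entries may be dependent, and the noise needs no moments. Under these conditions, the original estimator can be inconsistent for every choice of its tuning parameters. The same rate is obtained for quadratic regression with predictors that have four moments.

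*Key words and phrases:* Barrier method, heavy tails, interaction effects, matrix regression, minimax rate.

## 1. Introduction

A main attraction of quantile regression (Koenker and Bassett (1978)) is that it tolerates heavy-tailed responses. Its high-dimensional theory is much less tolerant of heavy-tailed covariates. For a matrix covariate, Lu, Zhu and Lian (2023) penalized the check loss by the nuclear norm and the entry-wise $\ell_1$ norm. Writing $d=d_1+d_2$ and $p=d_1d_2$, their best bound for sub-Gaussian covariates is of order

$$\min\Big\{\sqrt{rd/n},\ \sqrt{s\log p/n}\Big\}.\tag{1.1}$$

Lu et al. (2024) treated tensor covariates and general decomposable penalties.

For least squares, the bound of Richard, Savalle and Vayatis (2012) for the same penalty also interpolates between the single-penalty bounds. Oymak et al. (2015) and Kliesch, Szarek and Jung (2019) showed that combinations of the two norms need about $\min\{s,rd\}$ Gaussian measurements. This leaves room for a logarithmic gain. A gain of this kind is known in sparse principal component analysis with Gaussian noise (Deshpande and Montanari (2016); d'Orsi et al. (2020)).

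For heavy-tailed covariates, Fan, Wang and Zhu (2021) and Merad and Gaïffas (2023) obtained the sparse rate or the low-rank rate, up to logarithms, under fourth-moment conditions. Huang and Li (2026) proved stable recovery from $O(rd)$ quadratic measurements with independent coordinates that have more than four moments. Bartl and Mendelson (2025) obtained Gaussian-type rates for the squared loss over convex classes under $L_4$–$L_2$ equivalence, but their procedure is not computationally feasible.

We show that two moments suffice to attain, in polynomial time, the rate

$$\sqrt{\Psi/n},\qquad \Psi=s\log(1+rd/s).\tag{1.2}$$

This rate is minimax optimal and is never of larger order than (1.1). For example, if $d_1=d_2$, $r=1$, and $s\asymp d/\log d$, the squared error falls from $d/n$ to $d\log\log d/(n\log d)$.

The main step is a decomposition of a sum of heavy-tailed random matrices. After a few summands are removed, the sum splits into a part with small entries and a part with a very small operator norm. For a matrix with independent Gaussian entries, thresholding gives such a split. When the entries are merely uncorrelated, thresholding can destroy the covariance bound, so we construct the split one observation at a time.

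Section 2 defines the estimator, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes, and the proofs follow.

## 2. Matrix Quantile Regression with Heavy-Tailed Covariates

### 2.1. Model and estimator

We observe independent copies $(y_i,\mathbf Z_i)$, $i=1,\ldots,n$, of

$$y=\mu+\langle\mathbf B,\mathbf Z\rangle+\varepsilon,\qquad Q_\tau(\varepsilon|\mathbf Z)=0.\tag{2.1}$$

The matrix $\mathbf B$ lies in a known linear subspace $\mathbb S\subseteq\mathbb R^{d_1\times d_2}$, which may be the whole space. The intercept $\mu$ is either fixed at zero or estimated without a penalty. Let $\rho_\tau(u)=u(\tau-I\{u<0\})$.

Given preliminary fitted values $f_i^0$, we minimize over $\mu'$ and $\mathbf M\in\mathbb S$ the convex function

$$\frac1n\sum_{i=1}^n\Big\{\rho_\tau(y_i-f_i)+\big(|f_i-f_i^0|-a\big)_+\Big\}+\lambda_1\|\mathbf M\|_*+\sum_{j,l}(\lambda_2+w_{jl})|M_{jl}|,\tag{2.2}$$

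where $f_i=\mu'+\langle\mathbf M,\mathbf Z_i\rangle$. The *unweighted* version sets $w_{jl}=0$. The *weighted* version uses, for a constant $K$,

$$w_{jl}=\frac1n\sum_{i=1}^n\big(|Z_{i,jl}|-K/\lambda_2\big)_+ .$$

Thus, two terms are added to the criterion of Lu, Zhu and Lian (2023). The hinge term limits what can be gained by fitting any one observation. The weights protect coordinates with unusually large observed values, in the spirit of the penalty loadings of Belloni and Chernozhukov (2011). We update the preliminary fit on fresh data, as in multistage stochastic optimization (Agarwal, Negahban and Wainwright (2012)).

**Algorithm 1.** Multistage sparse and low-rank quantile regression.

**Input:** $\lambda_1,\lambda_2,K$, and the number of stages $J$.

1. Take disjoint batches of sizes $n_k=\lfloor n/(2k^2)\rfloor$, for $k=1,\ldots,J$. Start from the zero fit.
2. For $k=J,J-1,\ldots,1$, minimize (2.2) on batch $k$, with $(n,\lambda_1,\lambda_2)$ replaced by $(n_k,k^2\lambda_1,k^2\lambda_2)$, also in $w_{jl}$. Use $a=K^22^{k+1}/k^2$, and compute $f_i^0$ from the preceding fit.
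3. Return the last matrix, $\widehat{\mathbf B}$.

Each stage is a semidefinite program of polynomial size.

### 2.2. Application to quadratic regression

For $\mathbf x\in\mathbb R^q$, a conditional quantile that is quadratic in $\mathbf x$ has the form (2.1), with $\mathbf Z=(1,\mathbf x^\top)^\top(1,\mathbf x^\top)$. We put the constant term in $\mu$, and let $\mathbb S$ be the symmetric matrices with a zero upper-left entry. This changes the rank by at most one.

The theorem of Lu, Zhu and Lian (2023) does not cover this design, even for standard normal $\mathbf x$. The entries $x_j^2$ are not sub-Gaussian, and the second-moment matrix of $\mathrm{vec}(\mathbf Z)$ has an eigenvalue of at least $q+1$. Corollary 1 below covers it.

## 3. Theoretical Properties

Suppose $\mathbf B$ has rank at most $r$ and support $\mathcal S$ with $|\mathcal S|\le s$, where $r,s\ge1$. Set

$$\mathcal R(\boldsymbol\Delta)=\lambda_1\|\boldsymbol\Delta\|_*+\lambda_2\|\boldsymbol\Delta\|_1,\qquad \lambda=\lambda_1+\lambda_2,\qquad \kappa=\lambda_1\sqrt r+\lambda_2\sqrt s .$$

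Let $\boldsymbol\Delta''$ be obtained by projecting out the column and row spaces of $\mathbf B$ from the two sides of $\boldsymbol\Delta$, and let $\boldsymbol\Delta'=\boldsymbol\Delta-\boldsymbol\Delta''$. Write

$$\mathcal R'=\lambda_1\|\boldsymbol\Delta'\|_*+\lambda_2\|\boldsymbol\Delta_{\mathcal S}\|_1,\qquad \mathcal R''=\lambda_1\|\boldsymbol\Delta''\|_*+\lambda_2\|\boldsymbol\Delta_{\mathcal S^c}\|_1 .$$

Because $\mathrm{rank}(\boldsymbol\Delta')\le2r$, we have $\mathcal R'\le\sqrt2\kappa\|\boldsymbol\Delta\|_F$. Decomposability of the two norms then gives

$$\mathcal R(\mathbf B+\boldsymbol\Delta)-\mathcal R(\mathbf B)\ge\mathcal R''-\mathcal R'\ge\mathcal R(\boldsymbol\Delta)-3\kappa\|\boldsymbol\Delta\|_F.\tag{3.1}$$

We describe a fit $(\mu',\mathbf M)$ by its error $\theta=(t,\boldsymbol\Delta)$, where $\boldsymbol\Delta=\mathbf M-\mathbf B$. Without an intercept, put $t=0$ and $\mathbf X=\mathbf Z$. With an intercept, put $t=\mu'-\mu+\langle\boldsymbol\Delta,E\mathbf Z\rangle$ and $\mathbf X=\mathbf Z-E\mathbf Z$. In both cases, the fitted value has error $z_\theta=t+\langle\boldsymbol\Delta,\mathbf X\rangle$. Define

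$$|\theta|^2=t^2+\|\boldsymbol\Delta\|_F^2,\qquad \phi_\theta=\rho_\tau(\varepsilon-z_\theta)-\rho_\tau(\varepsilon),\qquad \mathcal E(\theta)=E\phi_\theta\ge0 .$$

Let $L$ be an upper bound on $|\theta|$ for the zero fit. Without an intercept, this means $\|\mathbf B\|_F\le L$. We use the following conditions.

A1. $E\langle\mathbf A,\mathbf X\rangle^2\le\|\mathbf A\|_F^2$ for all $\mathbf A$, and $\max_{j,l}|EZ_{jl}|\le1$.

A2. There are $c_0\in(0,1]$ and $c_1>0$ such that $\mathcal E(\theta)\ge c_1(|\theta|^2\wedge|\theta|)$ whenever $\boldsymbol\Delta\in\mathbb S$ and either $\mathcal R''\le3\mathcal R'$ or $\mathcal R(\boldsymbol\Delta)\le c_0\kappa|\theta|$.

After $\mathbf Z$ is divided by a constant, A1 follows from condition C1 of Lu, Zhu and Lian (2023). Their sub-Gaussian condition C2 is dropped. Condition A2 is their C3, with their cone $\{\mathcal R''\le3\mathcal R'\}$ supplemented by a second set in which $c_0$ may be arbitrarily small. Below, $C$ and $c$ denote positive absolute constants unless stated otherwise.

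**Theorem 1.** *Assume* A1 *and* A2*. Let $K\ge K_0$, where $K_0$ depends only on $c_0$ and $c_1$, and let $J\geq1$ satisfy $2^J\kappa\ge L$ and $KJ^2\kappa\le1$. Then*

$$\|\widehat{\mathbf B}-\mathbf B\|_F\le4K(\lambda_1\sqrt r+\lambda_2\sqrt s)$$

*with probability at least $1-86K^2/n_*$ in each of the following cases.*

(a) *The weighted version is used, $n_*=n\lambda_2^2>0$, and*

$$\lambda_1+\lambda_2\ge2K\sqrt{\frac dn}\,\exp\Big(-\frac{n\lambda_2^2}{16K^2}\Big).\tag{3.2}$$

(b) *The unweighted version is used, $n_*=n\kappa^2$, and $\lambda_1+\lambda_2\ge2K\sqrt{d/n}$.*

*In particular, let $\gamma\ge1$ and $\Lambda=\log(1+rd/s)$. If $s\le rd$, use* (a) *with*

$$\lambda_1=2K\gamma e^{-\Lambda}\sqrt{d/n},\qquad\lambda_2=4K\gamma\sqrt{\Lambda/n}.$$

*If $s>rd$, use* (b) *with $\lambda_1=2K\gamma\sqrt{d/n}$ and $\lambda_2=0$. Then, with probability at least $1-11/\gamma^2$,*

$$\|\widehat{\mathbf B}-\mathbf B\|_F\le CK^2\gamma\sqrt{\frac{s\log(1+rd/s)}n}.\tag{3.3}$$

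The earlier theorem requires $\lambda_1\gtrsim\sqrt{d/n}$ or $\lambda_2\gtrsim\sqrt{\log p/n}$, so that one penalty dominates the noise by itself. With a large constant, either requirement implies (3.2). Condition (3.2) also allows both parameters to be far below these levels, which is the source of the better rate.

**Remark 1.** The choice $J=\lceil\log_2(2+L/\kappa)\rceil$ is admissible once $\kappa\log^2(2+L)$ is below a constant depending on $K$. For bounded $L$ and $\gamma$, (3.3) therefore requires only $n\gtrsim\Psi$. The logarithmic dependence on $L$ is absent from the sub-Gaussian theorem. It affects the required sample size, but not the error bound.

**Remark 2.** With $\gamma=1$, the failure probability in (3.3) is at most $6/\Lambda$ when $s\le rd$, and thus vanishes if $rd/s\to\infty$. If $rd/s$ stays bounded, then $\Psi\asymp rd$, and (b) gives the same rate with failure probability at most $22/(rd)$.

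**Corollary 1.** *In Section 2.2, let $\mathbf x=\boldsymbol\Gamma\boldsymbol\zeta$, where the unknown $q\times q$ matrix $\boldsymbol\Gamma$ has singular values bounded away from zero and infinity. Let the $\zeta_j$ be i.i.d. from a fixed law with mean zero, variance one, and a finite fourth moment, that is not supported on two points. Suppose the conditional density of $\varepsilon$ is at least $f_0>0$ on $[-f_0,f_0]$. Then, after $\mathbf Z$ is divided by a constant,* A1 *and* A2 *hold with constants free of $q$. Hence, under the sample size condition of Remark 1, Algorithm 1 attains the rate $\sqrt{s\log(1+rq/s)/n}$.*

## 4. Lower Bounds

The rate (1.2) cannot be improved. This follows by embedding a sparse vector problem, for which the lower-bound argument is standard (Raskutti, Wainwright and Yu (2011)).

**Proposition 1.** *Let $\mathbf Z$ have independent standard normal entries. Let $\varepsilon$ be an independent normal variable with variance one and $\tau$th quantile zero. If $r\le\min\{d_1,d_2\}$ and $n\ge\Psi$, then every estimator $\widetilde{\mathbf B}$ satisfies*

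$$\sup_{\mathbf B}P\big(\|\widetilde{\mathbf B}-\mathbf B\|_F\ge c\sqrt{\Psi/n}\big)\ge c,$$

*where $\mathbf B$ ranges over matrices with rank at most $r$, at most $s$ nonzero entries, and $\|\mathbf B\|_F\le1$.*

The next result shows that the original estimator has to be modified.

**Proposition 2.** *Let $\tau=1/2$, $d_1=d_2$, $n\to\infty$, and $n/p\to0$. There are models with $\mu=0$ and $r=s=\|\mathbf B\|_F=1$ that satisfy* A2 *and $E\langle\mathbf A,\mathbf Z\rangle^2\le2\|\mathbf A\|_F^2$, and have the following property. With probability tending to one, for all $\lambda_1,\lambda_2\ge0$, every minimizer $\widetilde{\mathbf B}$ of $n^{-1}\sum_i\rho_\tau(y_i-\langle\mathbf M,\mathbf Z_i\rangle)+\mathcal R(\mathbf M)$ has $\|\widetilde{\mathbf B}-\mathbf B\|_F>1/8$.*

In these models, Algorithm 1 is consistent as soon as $n/\log d\to\infty$.

## 5. Conclusion

For sparse and low-rank matrix quantile regression, the Gaussian minimax rate is attainable by convex programming when the covariate has only two moments. The result includes quadratic regression with four moments.

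We have not optimized the constants or studied numerical performance. The optimal tuning uses $\log(1+rd/s)$, although overestimating it by a constant factor costs only a constant. Fully data-driven tuning, exponential confidence bounds, and the removal of the dependence on $L$ remain open.

## Supplementary Material

### S1. A decomposition of heavy-tailed matrix sums

Let $\xi_1,\ldots,\xi_n$ be independent uniform signs, independent of all other variables.

**Lemma 1.** *Let $m\ge1$ and $\nu=m/n$. Let $\mathbf Y_1,\ldots,\mathbf Y_n$ be independent $d_1\times d_2$ matrices with $E\langle\mathbf A,\mathbf Y_i\rangle^2\le\nu\|\mathbf A\|_F^2$ for all $\mathbf A$.*

(a) *There are a random set $\mathcal I\subseteq\{1,\ldots,n\}$ and a decomposition $\sum_{i\notin\mathcal I}\xi_i\mathbf Y_i=\boldsymbol\Xi+\mathbf G$ such that*

$$|\Xi_{jl}|\le23m+\sum_{i=1}^n(|Y_{i,jl}|-1)_+,\qquad E\|\mathbf G\|_{op}\le C\sqrt d\,e^{-2m},\qquad E|\mathcal I|\le Cde^{-2m}.$$

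(b) *If $m=1$, there is a random set $\mathcal I$ with $E\|\sum_{i\notin\mathcal I}\xi_i\mathbf Y_i\|_{op}\le7\sqrt d$ and $E|\mathcal I|\le8d$.*

The proof uses barrier potentials (Batson, Spielman and Srivastava (2012); Srivastava and Vershynin (2013)), in a variational form related to that of Allen-Zhu, Liao and Orecchia (2015).

*Proof.* Put $h=22m$, and let $\bar y$ denote $y$ clipped to $[-1,1]$.

First suppose $d<e^{11m}$. Take $\mathcal I=\emptyset$ and $A_{jl}=\sum_i\xi_i\bar Y_{i,jl}$. Then $Ee^{\pm A_{jl}}\le(1+\nu)^n\le e^m$, so $E(|A_{jl}|-h)_+^2\le4e^{-21m}$. Let $\mathbf G$ be $\mathbf A$ soft-thresholded at $h$. We obtain $E\|\mathbf G\|_F^2\le d^2e^{-21m}\le de^{-10m}$, and (a) follows. From now on, suppose $d\ge e^{11m}$.

*Step 1: Construction.* Start with $\mathbf A=\mathbf G=\mathbf 0$. Call a position $(j,l)$ *open* if $|A_{jl}|\ge h$, and *closed* otherwise. Process the observations in order. Observation $i$ is accepted if it passes tests (S1) and (S3) below, and is placed in $\mathcal I$ otherwise. Both tests depend on the past and on $\mathbf Y_i$, but not on $\xi_i$.

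On acceptance, add $\xi_i\bar Y_{i,jl}$ to $A_{jl}$ at each currently closed position, and add $\xi_iY_{i,jl}$ to $G_{jl}$ at each currently open position. Since $|A_{jl}|\le h+1$ at all times, the bound on $\boldsymbol\Xi$ holds.

Regard the rows and columns as $d$ vertices, and the positions as edges. Let $D$ be the largest degree in the graph of open edges. In Steps 2 and 3, we condition on the past and drop the index $i$.

*Step 2: Controlling the degrees.* For a vertex $v$, let $N_v$ be the sum of $\cosh A_{jl}$ over all edges at $v$. Define

$$T=1+\min_{U>\max_vN_v}\Big\{e^{-h}U+\sum_v\frac{N_v}{U-N_v}\Big\}.$$

Let $U$ be the minimizer and $g_v=U-N_v$. The first-order condition is $\sum_vN_v/g_v^2=e^{-h}$. Also, $D\le U/\cosh h\le2T$. Initially $N_v\le d$, and the trial value $U=d+de^{h/2}$ gives $T\le1+3de^{-h/2}\le4de^{-11m}$.

With sums over the closed edges at $v$, put

$$\alpha_v=\sum Y_{jl}\sinh A_{jl},\qquad\beta_v=\sum Y_{jl}^2\cosh A_{jl}.$$

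The moment assumption gives $E\alpha_v^2\le\nu e^hN_v$ and $E\beta_v\le\nu N_v$. The first test is

$$|\alpha_v|+\beta_v\le g_v/2\quad\text{for all }v.\tag{S1}$$

By Markov's inequality, it fails with probability at most

$$\sum_v\Big(\frac{16\nu e^hN_v}{g_v^2}+\frac{4\nu N_v}{g_v}\Big)\le16\nu T.$$

Because $e^{|\bar y|}-1-|\bar y|\le3y^2/4$ and $|y-\bar y|\le y^2/4$,

$$\cosh(x+\xi\bar y)\le\cosh x+\xi y\sinh x+y^2\cosh x .$$

Thus, on acceptance, $N_v$ increases by at most $\xi\alpha_v+\beta_v$. Keep $U$ fixed, write $N_v/g_v=U/g_v-1$, and use

$$\frac1{g-x}\le\frac1g+\frac x{g^2}+\frac{2x^2}{g^3},\qquad|x|\le g/2 .$$

Averaging over $\xi$ and using $\beta_v\le g_v/2$, the increase in $T$ is at most $2U\sum_v(\beta_v/g_v^2+\alpha_v^2/g_v^3)$. This bound is nonnegative, so it also holds on rejection. Its expectation is at most

$$2\nu\sum_v\frac{N_v}{g_v^2}\Big(U+e^h\frac U{g_v}\Big)\le2\nu\Big(e^{-h}U+1+\max_v\frac{N_v}{g_v}\Big)\le2\nu T .$$

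Since $(1+2\nu)^n\le e^{2m}$, the unconditional expectations at every step satisfy

$$ET\le4de^{-9m},\qquad ED\le8de^{-9m}.\tag{S2}$$

*Step 3: Controlling the operator norm.* Let $\widetilde{\mathbf G}$ be the symmetric $d\times d$ matrix with zero diagonal blocks and off-diagonal blocks $\mathbf G$ and $\mathbf G^\top$. For a fixed $b>0$, define

$$\Phi=\min_{u>\|\mathbf G\|_{op}}\Big\{u+\frac{b^3}{2d}\mathrm{tr}\big[(u\mathbf I-\widetilde{\mathbf G})^{-2}\big]\Big\}.$$

Then $\Phi\ge\|\mathbf G\|_{op}$, and initially $\Phi=3b/2$. At the minimizer, $\mathbf R=(u\mathbf I-\widetilde{\mathbf G})^{-1}$ satisfies

$$\sum_vR_{vv}^3\le\mathrm{tr}(\mathbf R^3)=d/b^3 .$$

Let $\mathbf H$ be the symmetric matrix formed in the same way from the open entries of $\mathbf Y$, and let $\mathbf W=\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}$. The second test is

$$\|\mathbf W\|_F\le1/2.\tag{S3}$$

The open edges are determined by the past, and the second-moment matrix of $\mathrm{vec}(\mathbf Y)$ is at most $\nu\mathbf I$. Therefore, for $k\in\{1,3\}$,

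$$E\|\mathbf R^{k/2}\mathbf H\mathbf R^{1/2}\|_F^2\le2\nu\sum_{v\sim v'}(\mathbf R^k)_{vv}R_{v'v'},\tag{S4}$$

where the sum is over ordered pairs joined by an open edge. For $k=1$, the sum is at most $D\sum_vR_{vv}^2\le Dd/b^2$. Hence (S3) fails with probability at most $8\nu Dd/b^2$.

On acceptance, $\mathbf V=(\mathbf I-\xi\mathbf W)^{-1}$ is positive definite, so $u$ remains feasible, and

$$\mathrm{tr}\big[(u\mathbf I-\widetilde{\mathbf G}-\xi\mathbf H)^{-2}\big]=\mathrm{tr}(\mathbf{RVRV})\le\mathrm{tr}(\mathbf R^2\mathbf V^2).$$

The average of $\mathbf V^2$ over $\xi$ is $(\mathbf I+\mathbf W^2)(\mathbf I-\mathbf W^2)^{-2}\preceq\mathbf I+5\mathbf W^2$. Moreover, $\mathrm{tr}(\mathbf R^2\mathbf W^2)=\|\mathbf R^{3/2}\mathbf H\mathbf R^{1/2}\|_F^2$, and Hölder's inequality gives $\sum_{v'\sim v}R_{v'v'}\le D^{2/3}d^{1/3}/b$ for each $v$. By (S4) with $k=3$, the expected increase in $\Phi$ is at most

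$$5\nu D^{2/3}d^{1/3}/b .$$

*Step 4: Summation.* Take $b=\sqrt d\,e^{-3m}$, and sum over the $n$ steps. By (S2) and Jensen's inequality,

$$E\|\mathbf G\|_{op}\le(3/2+20m)\sqrt d\,e^{-3m},\qquad E|\mathcal I|\le64md(e^{-9m}+e^{-3m}).$$

This proves (a).

For (b), and for any $d$, declare all positions open and use only test (S3). Step 3 with $D\le d$ and $b=\sqrt d$ gives the result. $\square$

### S2. Analysis of one stage

**Lemma 2.** *Assume* A1 *and* A2*, and let $K\ge K_0$. Let $\delta$ satisfy $K\kappa\le\delta\wedge1$. In (2.2), take $a=K\delta/\kappa$ and a nonrandom preliminary fit with error $|\theta_0|\le2\delta$. Suppose that either*

(a) *the weighted version is used and $\lambda\ge K\sqrt{d/n}\,e^{-m}$, where $m=n\lambda_2^2/(4K^2)$, or*

(b) *the unweighted version is used and $\lambda\ge K\sqrt{d/n}$.*

*With $n_*$ as in Theorem 1, every minimizer has $|\theta|\le\delta$ with probability at least $1-13K^2/n_*$.*

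*Proof.* Note that $n_*\le n\kappa^2$ and $\lambda\le\kappa$. We may assume $n_*\ge13K^2$, so $m\ge1$ in case (a). Write $P_n$ and $P$ for sample and population means, and let $F(\theta)$ be the objective (2.2). Put

$$\eta=\kappa\delta/K,\qquad\mathbb T=\{\theta:\boldsymbol\Delta\in\mathbb S,\ |\theta|\le\delta,\ \mathcal R(\boldsymbol\Delta)\le4\kappa\delta\}.$$

In case (a), put $\ell=K/\lambda_2\ge1$. In case (b), omit all terms below that involve $\ell$, $w_{jl}$, or $\|\boldsymbol\Delta\|_1$. On $\mathbb T$,

$$Pz_\theta^2\le\delta^2,\qquad\|\boldsymbol\Delta\|_1\le4\ell\eta,\qquad\|\boldsymbol\Delta\|_*\le4\kappa\delta/\lambda,$$

where the last bound uses $\|\cdot\|_*\le\|\cdot\|_1$. Define

$$Q_\theta=(|z_\theta|-2a)_++\sum_{j,l}(|Z_{jl}|-\ell)_+|\Delta_{jl}|.$$

Since $(|x|-u)_+\le x^2/(4u)$ and $EZ_{jl}^2\le2$, we have $PQ_\theta\le3\eta$ on $\mathbb T$.

*Step 1: The cost of the added terms.* The variable $(|z_{\theta_0}|-a)_+$ has mean at most $\eta$ and variance at most $4\delta^2$. By Chebyshev's inequality, its sample mean exceeds $2\eta$ with probability at most $4K^2/n_*$.

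Next, $Ew_{jl}\le\lambda_2/(2K)$ and $\mathrm{Var}(w_{jl})\le2/n$. Apply Markov's inequality to $\sum_{\mathcal S}(w_{jl}-Ew_{jl})^2$. This gives $(\sum_{\mathcal S}w_{jl}^2)^{1/2}\le\kappa/K$, except with probability at most $8K^2/n_*$.

We also have the deterministic inequalities

$$(|z_\theta-z_{\theta_0}|-a)_+\ge(|z_\theta|-2a)_+-(|z_{\theta_0}|-a)_+,$$

$$\sum_{j,l}w_{jl}(|B_{jl}+\Delta_{jl}|-|B_{jl}|)\ge\sum_{j,l}w_{jl}|\Delta_{jl}|-2\sum_{\mathcal S}w_{jl}|\Delta_{jl}|.$$

Outside the two exceptional events, these and (3.1) give, for all $\theta\in\mathbb T$,

$$F(\theta)-F(0)\ge P_n(\phi_\theta+Q_\theta)+\mathcal R''-\mathcal R'-6\eta.\tag{S5}$$

*Step 2: The expected deviation.* Let $\Omega=\sup_{\mathbb T}(P-P_n)(\phi_\theta+Q_\theta)$. Then

$$\Omega\le\sup_{\mathbb T}\{(P-P_n)\phi_\theta-P_nQ_\theta-PQ_\theta\}+6\eta .$$

We symmetrize while keeping the negative terms, following Liang, Rakhlin and Sridharan (2015). By Jensen's inequality, $P$ may be replaced by the mean $P_n'$ over an independent sample. The sum $P_nQ_\theta+P_n'Q_\theta$ is unchanged when paired observations are exchanged. Hence,

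$$E\Omega\le6\eta+\frac2nE\sup_{\mathbb T}\sum_i(\xi_i\phi_{\theta,i}-Q_{\theta,i})\le6\eta+\frac2nE\sup_{\mathbb T}\sum_i(\xi_iz_{\theta,i}-Q_{\theta,i}).$$

The last step is the contraction inequality for 1-Lipschitz functions, which allows an arbitrary additive function of $\theta$ (Meir and Zhang (2003), Lemma 5).

In case (a), apply Lemma 1(a) to $\mathbf Y_i=\mathbf X_i/(2\ell)$, noting that $m=n/(4\ell^2)$. For $i\in\mathcal I$, use $\xi_iz_{\theta,i}-(|z_{\theta,i}|-2a)_+\le2a$. For the remaining observations,

$$\sum_{i\notin\mathcal I}\xi_iz_{\theta,i}\le\delta\Big|\sum_{i=1}^n\xi_i\Big|+\delta|\mathcal I|+2\ell\langle\boldsymbol\Delta,\boldsymbol\Xi+\mathbf G\rangle .$$

Because $2\ell(|Y_{i,jl}|-1)_+\le(|Z_{i,jl}|-\ell)_+$, the second part of $Q_\theta$ cancels the random part of the bound on $\boldsymbol\Xi$. Using $\delta\le a$ and $2\ell\le\sqrt n$, we obtain

$$\frac1nE\sup_{\mathbb T}\sum_i(\xi_iz_{\theta,i}-Q_{\theta,i})\le\frac{3aE|\mathcal I|}n+\frac\delta{\sqrt n}+\frac{46m\ell}n\,4\ell\eta+\frac{E\|\mathbf G\|_{op}}{\sqrt n}\,\frac{4\kappa\delta}\lambda .$$

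The condition on $\lambda$ gives $E|\mathcal I|/n\le C\lambda^2/K^2$ and $E\|\mathbf G\|_{op}/\sqrt n\le C\lambda/K$. Each of the four terms is therefore at most $C\eta$.

In case (b), apply Lemma 1(b) to $\mathbf X_i/\sqrt n$. The same calculation holds without the third term. Thus $E\Omega\le C\eta$ in both cases.

*Step 3: Concentration.* We use Bousquet's inequality (Boucheron, Lugosi and Massart (2013), Theorem 12.5). If centered i.i.d. summands are bounded above by $b_0$ and have variances at most $v_0$, the supremum $\Omega$ of their averages satisfies

$$\Omega\le2E\Omega+\sqrt{2v_0x/n}+2b_0x/n$$

with probability at least $1-e^{-x}$.

Here $-\phi_\theta-Q_\theta\le2a$ and $P(\phi_\theta+Q_\theta)\le\delta+3\eta$, so we may take $b_0=6a$. By Minkowski's inequality, the variances are at most $C(\delta^2+\|\boldsymbol\Delta\|_1^2)\le Cn\kappa^2\delta^2/n_*$. Taking $x=n_*/K^2$ gives $\Omega\le C\eta$, except with probability at most $K^2/n_*$.

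*Step 4: Localization.* By (S5) and $PQ_\theta\ge0$, with the stated probability,

$$F(\theta)-F(0)\ge\mathcal E(\theta)+\mathcal R''-\mathcal R'-C\kappa\delta/K\quad\text{on }\mathbb T.$$

A point on the relative boundary of $\mathbb T$ falls into one of three cases.

- If $\mathcal R(\boldsymbol\Delta)=4\kappa\delta$, then $\mathcal R''-\mathcal R'\ge\kappa\delta$ by (3.1).
- If $|\theta|=\delta$ and neither alternative in A2 holds, then $\mathcal R''-\mathcal R'\ge(\mathcal R'+\mathcal R'')/2\ge\mathcal R(\boldsymbol\Delta)/2>c_0\kappa\delta/2$.
- If $|\theta|=\delta$ and A2 applies, then $\mathcal E(\theta)\ge c_1K\kappa\delta$, while $\mathcal R''-\mathcal R'\ge-3\kappa\delta$.

For large $K_0$, it follows that $F(\theta)-F(0)>c_0\kappa\delta/4$ on the boundary. By convexity, the same holds outside $\mathbb T$. Hence all minimizers lie in $\mathbb T$, as do all points with objective value within $c_0\lambda^2/4$ of the minimum. $\square$

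### S3. Proof of Theorem 1

We may assume $n_*\ge86K^2$. Together with $KJ^2\kappa\le1$, this gives $n\ge86J^4$, and hence $n_k\ge n/(4k^2)$.

At stage $k$, $\kappa$ is replaced by $\kappa_k=k^2\kappa$, and A2 is unaffected. Put $\delta_k=2^{k+1}K\kappa$. Then $K\kappa_k\le\delta_k\wedge1$, and Algorithm 1 uses $a=K\delta_k/\kappa_k$. The value of $n_*$ at this stage is at least $k^2n_*/4$. In case (a), the value of $m$ is at least $n\lambda_2^2/(16K^2)$. Since $\sqrt{d/n_k}\le2k\sqrt{d/n}$, the tuning condition of Lemma 2 holds.

The zero fit has error at most $L\le2\delta_J$, and $\delta_{k+1}=2\delta_k$. Apply Lemma 2 for $k=J,\ldots,1$, conditionally on the batches already used. The final error is at most $\delta_1=4K\kappa$, except with probability at most

$$\sum_{k\ge1}\frac{52K^2}{k^2n_*}\le\frac{86K^2}{n_*}.$$

For (3.3), first let $s\le rd$. Then $\Lambda\ge\log2$ and $\sqrt{rd}\,e^{-\Lambda}\le\sqrt s$, and $n_*=16K^2\gamma^2\Lambda$. If $s>rd$, then $\Psi\ge rd\log2$ and $n_*=4K^2\gamma^2rd\ge8K^2\gamma^2$. In both cases, $\kappa\le CK\gamma\sqrt{\Psi/n}$ and $86K^2/n_*\le11/\gamma^2$. $\square$

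### S4. Proof of Corollary 1

Constants here may depend on $f_0$, the law of $\zeta_1$, and the bounds on $\boldsymbol\Gamma$. For symmetric $\mathbf A$, we have $\mathrm{Var}(\boldsymbol\zeta^\top\mathbf A\boldsymbol\zeta)\le(2+E\zeta_1^4)\|\mathbf A\|_F^2$. Also, $E\mathbf Z$ has bounded entries. This gives A1 after rescaling.

For $\boldsymbol\Delta\in\mathbb S$, write $z_\theta=t+\boldsymbol\beta^\top\boldsymbol\zeta+\boldsymbol\zeta^\top\mathbf A\boldsymbol\zeta-\mathrm{tr}\,\mathbf A$, where $\mathbf A$ is symmetric and $\|\boldsymbol\beta\|+\|\mathbf A\|_F\ge c\|\boldsymbol\Delta\|_F$. We claim that $E|z_\theta|\ge c|\theta|$. Clearly $|t|\le E|z_\theta|$.

For independent centered random vectors $V_j$, symmetrization and the Khintchine–Kahane and Jensen inequalities give

$$E\Big\|\sum_jV_j\Big\|\ge c\Big\{\sum_j(E\|V_j\|)^2\Big\}^{1/2}.\tag{S6}$$

By averaging over random subsets, there is a set $\mathcal J$ with $\sum_{j\in\mathcal J,l\notin\mathcal J}A_{jl}^2\ge\frac14\sum_{j\ne l}A_{jl}^2$. We have

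$$z_\theta-E(z_\theta|\boldsymbol\zeta_{\mathcal J})-E(z_\theta|\boldsymbol\zeta_{\mathcal J^c})+t=2\sum_{j\in\mathcal J,\,l\notin\mathcal J}A_{jl}\zeta_j\zeta_l .$$

The left side has $L_1$ norm at most $4E|z_\theta|$. Applying (S6) to $\boldsymbol\zeta_{\mathcal J}$ and then to $\boldsymbol\zeta_{\mathcal J^c}$ gives $(\sum_{j\ne l}A_{jl}^2)^{1/2}\le CE|z_\theta|$.

The off-diagonal part of $z_\theta$ thus has $L_2$ norm at most $CE|z_\theta|$. Consequently,

$$E\Big|\sum_j\{\beta_j\zeta_j+A_{jj}(\zeta_j^2-1)\}\Big|\le CE|z_\theta|.$$

Because the law is not supported on two points, $\zeta_1$ and $\zeta_1^2-1$ are linearly independent in $L_1$. The $j$th summand therefore has $L_1$ norm at least $c(\beta_j^2+A_{jj}^2)^{1/2}$, and (S6) proves the claim.

Finally, the density bound and Jensen's inequality give

$$\mathcal E(\theta)=E\int_0^{z_\theta}\{P(\varepsilon\le u|\mathbf x)-\tau\}\,du\ge f_0\int_0^{E|z_\theta|}(u\wedge f_0)\,du\ge c(|\theta|^2\wedge|\theta|).\qquad\square$$

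### S5. Proofs of the lower bounds

*Proof of Proposition 1.* Assume $d_2\ge d_1$, and put $N=rd_2\ge rd/2$. Every matrix supported on the first $r$ rows has rank at most $r$.

If $N\ge4$, let $k=\min\{s,\lfloor N/4\rfloor\}$. There is a family of binary vectors of length $N$, each with $k$ ones, whose Hamming distances exceed $k/2$ and whose log-cardinality is at least $ck\log(N/k)\ge c'\Psi$ (Massart (2007), Lemma 4.10). Place these vectors in the first $r$ rows, and scale them to have norm $c_2\sqrt{\Psi/n}$. Their distances are at least $c_2\sqrt{\Psi/(2n)}$, and the Kullback–Leibler divergences between the sample laws are at most $c_2^2\Psi$. For small $c_2$, Birgé's form of Fano's inequality gives the result.

If $N<4$, then $\Psi\le6$, and two hypotheses suffice. $\square$

*Proof of Proposition 2.* Let $\mathbf B=\mathbf e_1\mathbf e_1^\top$, $N=\min\{\sqrt n,\sqrt{p/n}\}$, and $H^2=(p-1)n/N$. Then $N\to\infty$ and $H/n\to\infty$.

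With probability $1-N/n$, let $\varepsilon$ and the entries of $\mathbf Z$ be independent standard normals. Otherwise, generate a *spike*: $\mathbf Z$ has a single nonzero entry $H$, at a uniform position other than $(1,1)$, and $\varepsilon\sim N(0,H^2)$. The second-moment bound is immediate. The Gaussian component gives A2 for all $\boldsymbol\Delta$.

With probability tending to one, some spike has $|\varepsilon|>H/8$ and occupies a position $(j,l)$ used by no other spike. Also with probability tending to one, the sums of $|Z_{i,jl}|$ and of $|Z_{i,11}|$ over the Gaussian observations are both at most $n$.

On these events, suppose $\|\widetilde{\mathbf B}-\mathbf B\|_F\le1/8$. Optimality gives

$$\frac1n\sum_i\psi_i\mathbf Z_i=\lambda_1\mathbf G_1+\lambda_2\mathbf G_2,$$

where $\mathbf G_1$ and $\mathbf G_2$ are subgradients of the two norms at $\widetilde{\mathbf B}$, and $|\psi_i|\le1/2$, with equality at nonzero residuals. The chosen spike has a nonzero residual. Entry $(j,l)$ therefore gives $\lambda\ge H/(2n)-1/2$.

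The leading singular vectors $\mathbf u,\mathbf v$ of $\widetilde{\mathbf B}$ satisfy $7/8\le\mathbf u^\top\widetilde{\mathbf B}\mathbf v\le u_1v_1+1/8$. Hence,

$$(\mathbf G_1)_{11}\ge u_1v_1-\sqrt{(1-u_1^2)(1-v_1^2)}\ge2u_1v_1-1\ge1/2 .$$

Since $(\mathbf G_2)_{11}=1$, entry $(1,1)$ gives $\lambda\le1$. This contradicts $H/n\to\infty$. $\square$

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. In *Advances in Neural Information Processing Systems* **25**.

Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Proceedings of STOC*.

Bartl, D. and Mendelson, S. (2025). Do we really need the Rademacher complexities? *arXiv:2502.15118*.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* **41**, 1704–1721.

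Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics* **39**, 82–130.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *Journal of Machine Learning Research* **17**.

d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020). Sparse PCA: Algorithms, adversarial perturbations and certificates. In *Proceedings of FOCS*.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *The Annals of Statistics* **49**, 1239–1266.

Huang, G. and Li, S. (2026). Low-rank matrix recovery via heavy-tailed quadratic sampling. *arXiv:2607.08671*.

Kliesch, M., Szarek, S. J. and Jung, P. (2019). Simultaneous structures in convex signal recovery: Revisiting the convex combination of norms. *arXiv:1904.07893*.

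Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of COLT*.

Lu, W., Zhu, Z., Li, R. and Lian, H. (2024). Statistical performance of quantile tensor regression with convex regularization. *Journal of Multivariate Analysis* **200**.

Lu, W., Zhu, Z. and Lian, H. (2023). Sparse and low-rank matrix quantile estimation with application to quadratic regression. *Statistica Sinica* **33**, 945–959.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4**, 839–860.

Merad, I. and Gaïffas, S. (2023). Robust methods for high-dimensional linear learning. *Journal of Machine Learning Research* **24**.

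Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory* **61**, 2886–2908.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976–6994.

Richard, E., Savalle, P.-A. and Vayatis, N. (2012). Estimation of simultaneously sparse and low rank matrices. In *Proceedings of ICML*.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *The Annals of Probability* **41**, 3081–3111.
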